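\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\Hq}{\mathcal{H}^2}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Jdx}{\mathcal{J}}
\newcommand{\Kdx}{\mathcal{K}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\ctJ}{\mathcal{T}_{\Jdx}}
\newcommand{\ctK}{\mathcal{T}_{\Kdx}}
\newcommand{\ctIJ}{\mathcal{T}_{\Idx\times\Jdx}}
\newcommand{\ctJK}{\mathcal{T}_{\Jdx\times\Kdx}}
\newcommand{\ctIK}{\mathcal{T}_{\Idx\times\Kdx}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\Cbal}{C_{\mathrm{bal}}}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\DeclareMathOperator{\chil}{chil}
\DeclareMathOperator{\desc}{desc}
\DeclareMathOperator{\level}{level}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
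\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\harm}{hm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\begin{document}

\title{Block-relative multiplication of $\Hq$-matrices on balanced
  trees with storage governed by the optimal rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\Hq$-matrices represent dense $n$-dimensional matrices by nested
low-rank bases. When two of them are multiplied, new bases have to be
found for the result. An algorithm by B\"orm does this in
$\Ord(nk^2\log n)$ operations, where $k$ bounds the ranks, and ensures a
prescribed relative error in every block. It does not relate the size of
its result to the size that this accuracy requires.

We present a deterministic algorithm that provides both guarantees.
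We assume exact arithmetic, balanced cluster trees with leaves of size at
most $k$, and sparse block trees of compatible resolution.
Let $\kopt(\delta)$ be the smallest rank of any $\Hq$-matrix with the
prescribed block structure that approximates every block of the product
with relative spectral error $\delta$. For factors of rank $k$, the algorithm
reaches the block-relative error $\epsilon$ in $\Ord(nk^2\log\log n)$
operations, and the farfield of the result needs only
$\Ord(n\,\kopt(\epsilon/6))$ units of storage.
For every fixed $\gamma>0$, the work drops to $\Ord(nk^2)$ if the
number $6$ is replaced by $\Ord(\log^\gamma n)$.
\end{abstract}

\section{Introduction}

Integral operators and solution operators of elliptic equations are
non-local, so their discretizations are dense matrices.
The \emph{fast multipole method} \cite{GR87} and \emph{hierarchical
matrices} \cite{H99,GH03} make these matrices tractable by approximating
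suitable blocks by low rank.
\emph{$\Hq$-matrices} \cite{HKS00,BH02,B10} express all of these blocks in
common nested bases and need only $\Ord(nk)$ units of storage for dimension
$n$ and rank $k$.

Algorithms for inverses, factorizations and matrix functions are built
from matrix products. The exact product usually has a much larger rank
than its factors and has to be truncated. The truncation should be accurate,
preferably relative to the norm of each individual block. It should also
keep little more than is necessary, since its result is the input of the
next operation.

For hierarchical matrices, the blocks are independent of each other, and
D\"olz, Harbrecht and Multerer \cite{DHM18} meet both demands by postponing
the truncation until a block of the product is known exactly.
For $\Hq$-matrices the blocks are coupled. One basis serves blocks on
$\Ord(\log n)$ levels, and the error of one block is composed of truncation
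errors in an entire subtree.

If the bases of the result are prescribed, the product can be computed in
$\Ord(nk^2)$ operations \cite{B06}. Adaptive bases are constructed by
low-rank updates in \cite{BR14}. The methods of Ma and Jiao \cite{MJ19} and
of B\"orm \cite{B23} construct them in linear complexity, provided that the
ranks remain bounded.
The first phase of \cite{B23} truncates by local criteria for
sub-products, and the second phase is block-relative with respect to the
output of the first.
Our starting point is B\"orm's article \cite{B24}, which represents the
exact product and thereby guarantees block-relative errors with respect
to this product in $\Ord(nk^2\log n)$ operations.
Leaving out the first truncation in \cite{B23} is a natural way to combine
this guarantee with linear complexity, and we do not regard that
combination alone as new.

To our knowledge, none of these $\Hq$-matrix algorithms has been shown to
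produce a result comparable in size to the best one.
Quasi-optimality is known in a different setting, with prescribed ranks
and one global Frobenius norm. There the error is within a factor
$\Ord(\sqrt{\log n})$ of the optimum for HSS matrices, by Amsel et al.\
\cite{A25}, and in expectation for $\Hq$-matrices, by Yesypenko \cite{Y26}.
These estimates do not control the relative errors of individual blocks.

This article supplies the missing guarantee. We work in exact arithmetic,
with balanced cluster trees of depth $L=\Ord(\log n)$ and with sparse,
compatible block trees; see (A1)--(A4) below.
Let $\kopt(\delta)$ denote the smallest rank for which the product has an
$\Hq$-matrix approximation with block-relative spectral error $\delta$.
For any $T\in\bbbn$, Theorem~\ref{th:main} provides block-relative error
$\epsilon$ with
\begin{equation*}
  \Ord(Tnk^2) \text{ operations and farfield storage }
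  \Ord\bigl(n\,\kopt(\delta)\bigr),\qquad
  \delta=\frac{\epsilon}{\sqrt{18\,(L+1)^{1/T}}}.
\end{equation*}
Here $k$ bounds only the ranks of the factors and the leaf size, and the
algorithm does not need to know $\kopt$. A fixed $T$ gives linear
complexity, and $T=\Ord(\log\log n)$ gives $\delta\geq\epsilon/6$.
Both choices improve on the operation count of \cite{B24}.

The algorithm first computes matrices that bound the error in every
cluster. They satisfy linear matrix inequalities, so they can be added and
averaged, and they can be converted into nested bases without a loss that
depends on the depth. Good bounds are found by a few sweeps that adjust a
weight matrix for each block.

Several ingredients are borrowed. Reading off a rank from the inertia of a
matrix is familiar from Hankel-norm approximation \cite{DV98}, and
Lyapunov inequalities are used for model reduction in \cite{BDG96}.
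Our weight iteration and its telescoping analysis adapt the John ellipsoid
algorithm of Cohen, Cousins, Lee and Yang \cite{CCLY19}, with the matrix
update and the use of the Golden--Thompson inequality taken from
\cite{TRW05}. Comparing with the best approximation at a fixed fraction of
the tolerance is customary for adaptive wavelet methods \cite{CDD01}.

Section~\ref{se:h2} fixes notation and assumptions, and
Section~\ref{se:product} represents the exact product by known techniques.
Section~\ref{se:majorants} introduces the error bounds.
Section~\ref{se:adaptive} constructs them and proves the main theorem.
The last section gives an example in which the new algorithm needs
$\Ord(n)$ units of storage, while the truncation rule of \cite{B24} needs
$\Omega(n\log n)$.

\section{\texorpdfstring{$\Hq$-matrices}{H2-matrices}}
\label{se:h2}

We follow the terminology of \cite{B10,B24}.
We write $A^*$ for the transpose of $A$ and $A|_{\hat t}$ for its
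restriction to the rows in $\hat t$, and call $A$ \emph{isometric} if
$A^*A=I$. For symmetric matrices, $A\preceq B$ and $A\prec B$ mean that
$B-A$ is positive semidefinite and positive definite, respectively.
Matrices without columns are allowed.

\begin{definition}[Cluster tree and block tree]
A \emph{cluster tree} $\ctI$ for an index set $\Idx$ is a rooted tree whose
nodes $t$, the \emph{clusters}, carry sets $\hat t\subseteq\Idx$.
The root carries $\Idx$ and has level $0$. For every non-leaf cluster $t$,
the sets of its children $\chil(t)$ partition $\hat t$.
The set $\desc(t)$ consists of $t$ and all its descendants.

Let all leaves of $\ctI$ and $\ctJ$ have level $L$.
A \emph{block tree} $\ctIJ$ is a tree of pairs $b=(t,s)$, the \emph{blocks},
with $\hat b:=\hat t\times\hat s$. Its root is the pair of the roots, and a
non-leaf block $(t,s)$ has the children $\chil(t)\times\chil(s)$.
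Each leaf is either \emph{admissible} or \emph{inadmissible}, and
inadmissible leaves occur only on level $L$.
\end{definition}

\begin{definition}[Cluster basis and $\Hq$-matrix]
A \emph{cluster basis} is a family of matrices
$V_t\in\bbbr^{\hat t\times k_t}$, $t\in\ctI$, with \emph{transfer matrices}
$E_{t'}$ such that
\begin{equation}\label{eq:nested}
  V_t|_{\hat t'}=V_{t'}E_{t'}\qquad\text{for all } t'\in\chil(t).
\end{equation}
Its \emph{rank} is $\max_t k_t$. It is \emph{isometric} if all $V_t$ are.

A matrix $G$ is an \emph{$\Hq$-matrix} for $\ctIJ$ with row basis $V$ and
column basis $W$ if $G|_{\hat b}=V_tS_bW_s^*$ holds with a \emph{coupling
matrix} $S_b$ for each admissible leaf $b=(t,s)$. Its rank is the larger
of the ranks of $V$ and $W$.
Its \emph{farfield storage} is the number of entries of the coupling
matrices, the transfer matrices, and the basis matrices of leaf clusters.
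The submatrices for inadmissible leaves form the \emph{nearfield}.
\end{definition}

We are given $\Hq$-matrices $X$ for $\ctIJ$ and $Y$ for $\ctJK$, with bases
$V_X,W_X$ and $V_Y,W_Y$, and a block tree $\ctIK$ for the product $Z:=XY$.
The three index sets have at most $n$ elements each.
The following assumptions hold throughout.
\begin{description}
  \item[(A1) Balance.] All leaves of $\ctI$, $\ctJ$, $\ctK$ have level $L$,
    and clusters have at most $\sigma$ children. There are $m\geq1$ and
    $\varrho>1$ such that, with $n_\ell:=m\varrho^{L-\ell}$, each tree has
    at most $\Cbal n/n_\ell$ clusters on level $\ell$, each with at most
    $n_\ell$ indices.
  \item[(A2) Sparsity.] In each of the three block trees, a cluster is the
    row cluster of at most $\Csp$ blocks and the column cluster of at most
    $\Csp$ blocks.
  \item[(A3) Compatibility.] There is an $h\in\bbbn_0$ with the following
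    property. If $(t,s)\in\ctIJ$ and $(s,r)\in\ctJK$ have level
    $\ell\geq h$, the ancestors of $t$ and $r$ on level $\ell-h$ form a
    block of $\ctIK$.
  \item[(A4) Input ranks.] We have $m\leq k$, and on level $\ell$ the four
    given bases have at most $d_\ell:=\min\{k,n_\ell\}$ columns.
\end{description}
Constants hidden in $\Ord(\cdot)$ and $\lesssim$ depend only on $\sigma$,
$\varrho$, $\Cbal$, $\Csp$ and $h$. We write $n_t:=n_{\level(t)}$.
Applying (A1) to the root gives $L=\Ord(\log n)$, and by (A2) a nearfield
has $\Ord(nm)$ entries.

\begin{remark}[Compatibility]
Assumption (A3) corresponds to the bounded idempotency constant of
\cite{GH03} and to the bounded number of agglomerated blocks in \cite{B24}.
It holds in the usual geometric setting. Let the clusters have nested
domains $\Omega_t$ with diameters comparable to $\zeta^{\level(t)}$,
$\zeta<1$, and let blocks be subdivided until level $L$ is reached or
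$\max\{\diam\Omega_t,\diam\Omega_s\}\leq2\eta\dist(\Omega_t,\Omega_s)$ holds.
The parents of blocks $(t,s)$ and $(s,r)$ on level $\ell$ violate this
condition, so $\dist(\Omega_t,\Omega_r)\leq C\zeta^\ell$.
For a sufficiently large constant $h$, all pairs of ancestors of $t$ and
$r$ on levels smaller than $\ell-h$ therefore violate it as well and are
subdivided.
\end{remark}

We use exact arithmetic and, as usual, count $\Ord(d^3)$ operations for a
QR, singular value, or symmetric eigenvalue decomposition of size $d$.
Each traversal of a tree in this article takes $\Ord(d_\ell^3)$ operations
per cluster or block on level $\ell$. Its total cost is therefore of order
\begin{equation}\label{eq:work}
  \sum_{\ell=0}^L\frac{n}{n_\ell}d_\ell^3
  =\sum_{\ell:\,n_\ell\leq k}n\,n_\ell^2
   +\sum_{\ell:\,n_\ell>k}\frac{nk^3}{n_\ell}\lesssim nk^2 .
\end{equation}
This estimate also holds if the leaves are much smaller than $k$.

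\begin{definition}[Optimal rank]\label{de:kopt}
A matrix $Z^\circ$ has \emph{block-relative error $\delta$} if
\begin{equation*}
  \|(Z-Z^\circ)|_{\hat b}\|_2\leq\delta\,\|Z|_{\hat b}\|_2
  \qquad\text{for all leaves $b$ of }\ctIK.
\end{equation*}
We let $\kopt(\delta)$ be the smallest integer $q\geq1$ such that some
$\Hq$-matrix for $\ctIK$ of rank at most $q$, with arbitrary cluster bases,
has block-relative error $\delta$.
\end{definition}

\section{Products of \texorpdfstring{$\Hq$-matrices}{H2-matrices}}
\label{se:product}

Sub-products may cancel, so we follow \cite{B24} and truncate nothing until
the exact product is available. We represent it by the \emph{induced cluster
bases} of \cite[Section~7.8]{B10} and \cite[Section~3]{B23}.
The next lemma is essentially known. We include a proof to obtain it on the
prescribed block tree and under our assumptions.

\begin{lemma}[Exact product]\label{le:product}
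In $\Ord(nk^2)$ operations we can compute the nearfield of $Z$, isometric
cluster bases $U$ for $\ctI$ and $U'$ for $\ctK$ with $\Ord(d_\ell)$ columns
on level $\ell$, and matrices $S_b$ such that
\begin{equation*}
  Z|_{\hat b}=U_tS_b(U'_r)^*
  \qquad\text{for all admissible leaves $b=(t,r)$ of }\ctIK.
\end{equation*}
\end{lemma}

\begin{proof}
We absorb the basis matrices of the leaf clusters into the transfer and
coupling matrices. The four given bases are then identities on level $L$,
with at most $m=d_L$ columns, and nearfield matrices can be treated as
coupling matrices. By \eqref{eq:nested}, the matrices
$B_s:=W_{X,s}^*V_{Y,s}$ can be computed from those of the children in one
bottom-up traversal.

Let $V'_t$ consist of the columns of $V_{X,t}$ and of
$X|_{\hat t\times\hat s}V_{Y,s}$ for all non-leaf blocks $(t,s)\in\ctIJ$.
For such a block and $t'\in\chil(t)$, the transfer matrices $E_{Y,s'}$ of
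$V_Y$ give
\begin{equation*}
  (X|_{\hat t\times\hat s}V_{Y,s})|_{\hat t'}
  =\sum_{s'\in\chil(s)}X|_{\hat t'\times\hat s'}V_{Y,s'}E_{Y,s'}.
\end{equation*}
If $(t',s')$ is a leaf, we have
$X|_{\hat t'\times\hat s'}V_{Y,s'}=V_{X,t'}S_{X,t's'}B_{s'}$.
Otherwise this matrix is a part of $V'_{t'}$.
Hence $V'$ is a cluster basis with explicit transfer matrices and at most
$(1+\Csp)d_\ell$ columns on level $\ell$.
In the same way, $W_{Y,r}$ and the matrices
$Y|_{\hat s\times\hat r}^*W_{X,s}$ for non-leaf blocks $(s,r)$ form a
cluster basis $W'$.

Expanding the product recursively shows that $Z$ is the sum of the matrices
$X|_{\hat t\times\hat s}Y|_{\hat s\times\hat r}$, extended by zero, over all
$(t,s)\in\ctIJ$ and $(s,r)\in\ctJK$ of which at least one is a leaf.
There are at most $\Csp^2$ terms for each $t$, and each has one of the forms
\begin{gather*}
  V_{X,t}(S_{X,ts}B_sS_{Y,sr})W_{Y,r}^*,\\
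  (X|_{\hat t\times\hat s}V_{Y,s})S_{Y,sr}W_{Y,r}^*,\qquad
  V_{X,t}S_{X,ts}(Y|_{\hat s\times\hat r}^*W_{X,s})^*.
\end{gather*}
Each term thus equals $V'_tS(W'_r)^*$ with a known matrix $S$.

For $t$ on level $\ell$, let $V''_t$ be the block-diagonal matrix formed by
the $V'_{\tilde t}$ for all descendants $\tilde t$ on level
$\min\{\ell+h,L\}$. Since $V'$ is nested, $V''$ is a cluster basis, with at
most $\sigma^h(1+\Csp)d_\ell$ columns on level $\ell$. Define $W''$ likewise.
We assign a term $V'_tS(W'_r)^*$ on level $\ell$ to the pair
$(t^+,r^+)$ of ancestors on level $\max\{\ell-h,0\}$.
This pair is a block of $\ctIK$, by (A3) or because it is the root.
Padding with zeros and applying at most $h$ levels of transfer matrices
brings the term into the form $V''_{t^+}S''(W''_{r^+})^*$.

A top-down traversal of $\ctIK$ now passes the accumulated coefficients of
every non-leaf block on to its children by means of \eqref{eq:nested}.
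Afterwards each leaf holds its exact submatrix of $Z$.

Finally we factorize $V''_t=U_tR''_t$ with an isometric cluster basis $U$
\cite[Section~5.4]{B10}. For a leaf we use a thin QR decomposition of
$V''_t$. For any other cluster we use one of the stacked matrices
$R''_{t'}E''_{t'}$, where $E''_{t'}$ are the transfer matrices of $V''$;
its isometric factor contains the transfer matrices of $U$.
We treat $W''$ likewise and multiply the triangular factors into the
coupling matrices. All steps are covered by \eqref{eq:work}.
\end{proof}

\section{Error majorants}
\label{se:majorants}

From now on, $E_t$ denotes the transfer matrices of $U$, and
$K_t\leq|\hat t|$ is the number of columns of $U_t$.
Since $U$ is isometric, every non-leaf cluster satisfies
\begin{equation}\label{eq:isometric}
  \sum_{t'\in\chil(t)}E_{t'}^*E_{t'}=I.
\end{equation}
If $U$ is replaced by an isometric cluster basis $Q$, the errors of all
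blocks with row cluster $t$ are determined by the small matrix
$U_t^*(I-Q_tQ_t^*)U_t$. We will prescribe upper bounds for these matrices
first and construct $Q$ afterwards.

\subsection{Definition and basis construction}

\begin{definition}[Majorant]
A \emph{majorant} is a family $\Gamma=(\Gamma_t)_{t\in\ctI}$ of symmetric
positive definite matrices $\Gamma_t\in\bbbr^{K_t\times K_t}$ with
\begin{equation}\label{eq:majorant}
  \Gamma_t\succeq\sum_{t'\in\chil(t)}E_{t'}^*\Gamma_{t'}E_{t'}
  \qquad\text{for all non-leaf clusters } t.
\end{equation}
We let $\nu(\Gamma_t)$ be the number of eigenvalues of $\Gamma_t$ in $(0,1]$,
counted with multiplicity.
\end{definition}

An error matrix $U_t^*(I-Q_tQ_t^*)U_t$ differs from the identity by a matrix
whose rank is at most that of $Q_t$. It can therefore lie strictly below
$\Gamma_t$ only if $Q_t$ has at least $\nu(\Gamma_t)$ columns.
For a majorant, this lower bound is attained in all clusters at once by a
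nested basis.

\begin{lemma}[Basis construction]\label{le:round}
Given a majorant $\Gamma$, we can compute in $\Ord(nk^2)$ operations an
isometric cluster basis $Q$ and the matrices $R_t:=Q_t^*U_t$ such that
$Q_t$ has $\nu(\Gamma_t)$ columns and
\begin{equation*}
  U_t^*(I-Q_tQ_t^*)U_t=I-R_t^*R_t\prec\Gamma_t
  \qquad\text{for all } t\in\ctI.
\end{equation*}
\end{lemma}

\begin{proof}
We proceed from the leaves to the root.
Let $\widetilde Q_t:=U_t$ if $t$ is a leaf, and
$\widetilde Q_t:=\diag(Q_{t'})_{t'\in\chil(t)}$ otherwise.
The matrix $\widetilde R_t:=\widetilde Q_t^*U_t$ is the identity in the
first case and consists of the stacked matrices $R_{t'}E_{t'}$ in the second.
We claim that
\begin{equation*}
  D_t:=\Gamma_t-I+\widetilde R_t^*\widetilde R_t
\end{equation*}
is positive definite. For a leaf, $D_t=\Gamma_t$.
Otherwise \eqref{eq:isometric} and \eqref{eq:majorant} give
\begin{equation*}
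  D_t\succeq\sum_{t'\in\chil(t)}
    E_{t'}^*(\Gamma_{t'}-I+R_{t'}^*R_{t'})E_{t'}\succ0,
\end{equation*}
because the matrices in parentheses are positive definite by induction and
the $E_{t'}$ have no common non-zero null vector.

Let $\widehat Q_t$ consist of the left singular vectors of
$\widetilde R_tD_t^{-1/2}$ for all singular values $\geq1$, and let
$Q_t:=\widetilde Q_t\widehat Q_t$. This matrix is isometric, and for a
non-leaf cluster the transfer matrices are the row blocks of $\widehat Q_t$.
We have $R_t=\widehat Q_t^*\widetilde R_t$ and
$\|(I-\widehat Q_t\widehat Q_t^*)\widetilde R_tD_t^{-1/2}\|_2<1$.
The latter means $\widetilde R_t^*\widetilde R_t-R_t^*R_t\prec D_t$,
which is $I-R_t^*R_t\prec\Gamma_t$.

The number of columns of $Q_t$ equals the number of non-negative
eigenvalues of
\begin{equation*}
  D_t^{-1/2}\widetilde R_t^*\widetilde R_tD_t^{-1/2}-I
  =D_t^{-1/2}(I-\Gamma_t)D_t^{-1/2},
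\end{equation*}
and by Sylvester's law of inertia this number is $\nu(\Gamma_t)$.
Since $\nu(\Gamma_t)\leq K_t$, the work is covered by \eqref{eq:work}.
\end{proof}

\subsection{Combining majorants}

Sums and positive multiples of majorants are majorants.
Eigenvalues are monotone with respect to $\preceq$, so
\begin{equation}\label{eq:sum}
  \nu(\Gamma_t+\Gamma'_t)\leq\min\{\nu(\Gamma_t),\nu(\Gamma'_t)\}.
\end{equation}
A sum thus inherits the smaller rank in each cluster.
To inherit small errors instead, we use the \emph{harmonic mean} of
symmetric positive definite matrices $B_1,\ldots,B_T$,
\begin{equation*}
  \harm_i(B_i):=\Bigl(\frac1T\sum_{i=1}^TB_i^{-1}\Bigr)^{-1}.
\end{equation*}
It is a multiple of the parallel sum \cite{AD69}, for which the following
property is classical.

\begin{lemma}[Harmonic mean]\label{le:mean}
Let $C_i$ and $B_{ij}$ be symmetric positive definite matrices with
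$C_i\succeq\sum_jF_j^*B_{ij}F_j$ for $i=1,\ldots,T$. Then
\begin{equation*}
  \harm_i(C_i)\succeq\sum_jF_j^*\harm_i(B_{ij})F_j.
\end{equation*}
In particular, the clusterwise harmonic mean of majorants is a majorant.
\end{lemma}

\begin{proof}
For every vector $x$ we have
\begin{equation*}
  x^*\harm_i(C_i)x
  =\min\Bigl\{\frac1T\sum_ix_i^*C_ix_i\ :\ \frac1T\sum_ix_i=x\Bigr\}.
\end{equation*}
Indeed, feasible vectors have the form $x_i=C_i^{-1}y+z_i$ with
$y:=\harm_i(C_i)x$ and $\sum_iz_i=0$, and the objective then equals
$x^*y+\frac1T\sum_iz_i^*C_iz_i$.
Let $x_1,\ldots,x_T$ be the minimizer. The vectors $F_jx_i$ have the mean
$F_jx$, so the same formula for the $B_{ij}$ yields
\begin{equation*}
  x^*\harm_i(C_i)x
  \geq\sum_j\frac1T\sum_i(F_jx_i)^*B_{ij}(F_jx_i)
  \geq\sum_j(F_jx)^*\harm_i(B_{ij})(F_jx).\qedhere
\end{equation*}
\end{proof}

\section{Adaptive bases}
\label{se:adaptive}

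We now look for a majorant that is small on the blocks of $Z$ and still has
few eigenvalues below one. We fix $\epsilon\in(0,1)$ and $T\in\bbbn$ and set
\begin{equation}\label{eq:parameters}
  \mu:=(L+1)^{1/T},\qquad
  \delta:=\frac{\epsilon}{\sqrt{18\mu}},\qquad
  q:=\kopt(\delta).
\end{equation}
We describe the construction of the row basis.
The column basis is the row basis for $Z^*$.

\subsection{Condensation}

Let $\Bl$ be the set of admissible leaves $b$ of $\ctIK$ with $S_b\neq0$.
We write $a(b)$, or just $a$, for the row cluster of $b\in\Bl$.
The blocks that affect the basis of a cluster $t$ are
\begin{equation*}
  \Bl_t:=\{b\in\Bl\ :\ t\in\desc(a(b))\}.
\end{equation*}
The norms $\|Z|_{\hat b}\|_2=\|S_b\|_2$ are known exactly.
Let $J_b$ consist of the right singular vectors of $S_b$ for all singular
values larger than $\delta\|S_b\|_2$, and let
\begin{equation}\label{eq:Ab}
  A_b:=\frac{S_bJ_b}{\delta\|S_b\|_2}.
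\end{equation}
This matrix has full column rank. We let $\kappa$ be the largest number of
columns of any $A_b$, and $\kappa:=1$ if $\Bl$ is empty.
Due to $S_bS_b^*\preceq\delta^2\|S_b\|_2^2(A_bA_b^*+I)$, every orthogonal
projection $\Pi$ satisfies
\begin{equation}\label{eq:condense}
  \|(I-\Pi)Z|_{\hat b}\|_2^2
  \leq\delta^2\|Z|_{\hat b}\|_2^2\bigl(\|(I-\Pi)U_aA_b\|_2^2+1\bigr).
\end{equation}

For the analysis only, we fix an $\Hq$-matrix $Z^\circ$ of rank at most $q$
with block-relative error $\delta$. Let $P_t$ be the orthogonal projection
onto the range of its row basis in the cluster $t$, and let $q_t$ be the rank
of $P_t$. Then
\begin{equation}\label{eq:comparison}
  q_t\leq\min\{q,n_t\},\qquad \kappa\leq q,\qquad
  \|(I-P_a)U_aA_b\|_2\leq1\quad\text{for all } b\in\Bl.
\end{equation}
The second inequality holds because $Z|_{\hat b}$ is within
$\delta\|Z|_{\hat b}\|_2$ of a matrix of rank at most $q$.
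The third follows from
$U_aS_bJ_b=Z|_{\hat b}U'_rJ_b$ for $b=(a,r)$ and
$(I-P_a)Z^\circ|_{\hat b}=0$.

\subsection{Soft truncation}

Suppose that we have a \emph{threshold} $\tau_t>0$ for every cluster and a
symmetric positive definite \emph{weight} $\Lambda_b$ for every $b\in\Bl$,
with as many rows as $A_b$ has columns.
We place the weighted blocks side by side:
\begin{equation*}
  G_b:=U_aA_b\Lambda_b^{1/2},\qquad
  G_t:=\bigl(G_b|_{\hat t}\bigr)_{b\in\Bl_t}.
\end{equation*}
Standard recompression \cite{BH02,B10} projects $G_t$ into the bases of the
children and then onto the dominant singular vectors.
We replace these projections by Tikhonov-regularized ones. Let
$\widetilde C_t:=I\in\bbbr^{\hat t\times\hat t}$ for leaves and
$\widetilde C_t:=\diag(C_{t'})_{t'\in\chil(t)}$ otherwise, where
\begin{equation*}
  C_t:=H_t(\tau_tI+G_t^*\widetilde C_tG_t)^{-1}H_t^*,\qquad
  H_t:=\widetilde C_tG_t.
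\end{equation*}
These large matrices are never formed. The algorithm computes only
\begin{equation*}
  \Gamma_t:=U_t^*(I-C_t)U_t,\qquad
  \Phi_b:=A_b^*\Gamma_aA_b,\qquad
  \pi_t:=\sum_{s\in\desc(t)}\tau_s.
\end{equation*}
The matrix $\Phi_b$ plays the role of the squared error of the block $b$.

\begin{lemma}[Soft truncation]\label{le:soft}
Let $\lambda:=\sum_{b\in\Bl}\tr\Lambda_b$ and
$\varphi:=\sum_{b\in\Bl}\tr(\Lambda_b\Phi_b)$.
The family $\Gamma$ is a majorant and can be computed in $\Ord(nk^2)$
operations. For all $t\in\ctI$, all $b\in\Bl$ and all levels $\ell$ we have
\begin{align}
  \Gamma_t^{-1}&\preceq I+\tau_t^{-1}U_t^*H_tH_t^*U_t,
    \label{eq:soft_inverse}\\
  \Lambda_b^{1/2}\Phi_b\Lambda_b^{1/2}&\preceq\pi_aI,
    \label{eq:soft_local}\\
  \varphi&\leq\lambda+\sum_{t\in\ctI}\tau_tq_t,
    \label{eq:soft_total}\\
  \sum_{\level(t)=\ell}\|(I-P_t)H_t\|_F^2&\leq2(\lambda+\varphi).
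    \label{eq:soft_tail}
\end{align}
\end{lemma}

\begin{proof}
With $F:=\widetilde C_t^{1/2}G_t$ we have
$C_t=\widetilde C_t^{1/2}F(\tau_tI+F^*F)^{-1}F^*\widetilde C_t^{1/2}$,
so induction gives $0\preceq C_t\preceq\widetilde C_t\preceq I$.
Let $\Delta_t:=\widetilde C_t-C_t\succeq0$.
Extending matrices by zero, we obtain the telescoping sum
\begin{equation}\label{eq:telescope}
  I-C_t=\sum_{s\in\desc(t)}\Delta_s.
\end{equation}
With $B:=G_t^*\widetilde C_tG_t$ we also have
\begin{equation}\label{eq:drop}
  G_t^*\Delta_tG_t=B-B(\tau_tI+B)^{-1}B
  =\tau_tB(\tau_tI+B)^{-1}\preceq\tau_tI.
\end{equation}

\emph{Computation.}
Since $U$ is nested, $G_t=U_t\widehat G_t$ holds with
$\widehat G_t:=U_t^*G_t$. Like the total weights of
\cite[Section~6.6]{B10}, the matrices $M_t:=\widehat G_t\widehat G_t^*$
satisfy a top-down recursion, namely
\begin{equation}\label{eq:down}
  M_t=E_tM_{t^+}E_t^*+\sum_{b\in\Bl,\ a(b)=t}A_b\Lambda_bA_b^*.
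\end{equation}
Here $t^+$ is the parent of $t$, and the first term is absent for the root.
The matrices $\widehat C_t:=U_t^*\widetilde C_tU_t$ and $\Gamma_t$ satisfy
the bottom-up recursion
\begin{equation}\label{eq:up}
\begin{aligned}
  \widehat C_t&=I-\sum_{t'\in\chil(t)}E_{t'}^*\Gamma_{t'}E_{t'},\\
  \Gamma_t&=I-\widehat C_t\widehat G_t
     (\tau_tI+\widehat G_t^*\widehat C_t\widehat G_t)^{-1}
     \widehat G_t^*\widehat C_t
   =I-\widehat C_t(\tau_tI+M_t\widehat C_t)^{-1}M_t\widehat C_t.
\end{aligned}
\end{equation}
The last expression involves only $K_t\times K_t$ matrices, so
\eqref{eq:work} applies to both recursions.

\emph{Majorant property and \eqref{eq:soft_inverse}.}
The inequality $C_t\preceq\widetilde C_t$ gives
$\Gamma_t\succeq I-\widehat C_t$, which is \eqref{eq:majorant}.
Let $\widehat H_t:=\widehat C_t\widehat G_t=U_t^*H_t$.
From $\widehat C_t^2\preceq\widehat C_t$ we get
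$\widehat H_t^*\widehat H_t\preceq\widehat G_t^*\widehat C_t\widehat G_t$,
and therefore
\begin{equation*}
  \Gamma_t\succeq
  I-\widehat H_t(\tau_tI+\widehat H_t^*\widehat H_t)^{-1}\widehat H_t^*
  =(I+\tau_t^{-1}\widehat H_t\widehat H_t^*)^{-1}\succ0.
\end{equation*}
Thus $\Gamma$ is a majorant, and inverting gives \eqref{eq:soft_inverse}.

\emph{Proof of \eqref{eq:soft_local}.}
By \eqref{eq:telescope},
\begin{equation}\label{eq:block_sum}
  \Lambda_b^{1/2}\Phi_b\Lambda_b^{1/2}=G_b^*(I-C_a)G_b
  =\sum_{t\in\desc(a)}(G_b|_{\hat t})^*\Delta_t(G_b|_{\hat t}).
\end{equation}
Each summand is a principal submatrix of $G_t^*\Delta_tG_t$ and is bounded
by $\tau_tI$ due to \eqref{eq:drop}.

\emph{Proof of \eqref{eq:soft_total}.}
Summing the traces of \eqref{eq:block_sum} yields
\begin{equation}\label{eq:phi}
  \varphi=\sum_{t\in\ctI}\|\Delta_t^{1/2}G_t\|_F^2.
\end{equation}
Let $N_b:=(I-P_a)G_b$ and $N_t:=(N_b|_{\hat t})_{b\in\Bl_t}$.
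By \eqref{eq:comparison} we have $\|N_b\|_F^2\leq\tr\Lambda_b$, and the same
summation gives
\begin{equation}\label{eq:noise}
  \sum_{t\in\ctI}\|\Delta_t^{1/2}N_t\|_F^2
  =\sum_{b\in\Bl}\tr\bigl(N_b^*(I-C_a)N_b\bigr)
  \leq\sum_{b\in\Bl}\|N_b\|_F^2\leq\lambda.
\end{equation}
The matrix $G_t-N_t$ consists of the matrices $(P_aG_b)|_{\hat t}$.
Their columns lie in the range of $P_t$, since the row basis of $Z^\circ$ is
nested. Hence $\Delta_t^{1/2}G_t$ and $\Delta_t^{1/2}N_t$ differ by a matrix
of rank at most $q_t$. By \eqref{eq:drop}, the $q_t$ largest squared singular
values of $\Delta_t^{1/2}G_t$ are at most $\tau_t$ each.
By the Eckart--Young theorem, the remaining ones sum to at most
$\|\Delta_t^{1/2}N_t\|_F^2$. Therefore
\begin{equation*}
  \|\Delta_t^{1/2}G_t\|_F^2\leq\tau_tq_t+\|\Delta_t^{1/2}N_t\|_F^2,
\end{equation*}
and \eqref{eq:phi} and \eqref{eq:noise} imply \eqref{eq:soft_total}.

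\emph{Proof of \eqref{eq:soft_tail}.}
We have just seen that $(I-P_t)G_t=(I-P_t)N_t$.
Together with $H_t=G_t-(I-\widetilde C_t)G_t$ this gives
\begin{equation*}
  \|(I-P_t)H_t\|_F^2\leq2\|N_t\|_F^2+2\|(I-\widetilde C_t)G_t\|_F^2.
\end{equation*}
The clusters on one level are disjoint, so their terms $\|N_t\|_F^2$ sum to
at most $\sum_b\|N_b\|_F^2\leq\lambda$.
For the other term, $(I-\widetilde C_t)^2\preceq I-\widetilde C_t\preceq I-C_t$
and \eqref{eq:telescope} give
\begin{equation*}
  \|(I-\widetilde C_t)G_t\|_F^2
  \leq\sum_{s\in\desc(t)}\|\Delta_s^{1/2}(G_t|_{\hat s})\|_F^2
  \leq\sum_{s\in\desc(t)}\|\Delta_s^{1/2}G_s\|_F^2,
\end{equation*}
since $G_t|_{\hat s}$ consists of some of the columns of $G_s$.
Different clusters on one level have no common descendants, so by
\eqref{eq:phi} these terms sum to at most $\varphi$.
\end{proof}

\subsection{Reweighting}

The bound \eqref{eq:soft_total} contains no factor $L$, but it controls only
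a weighted sum of the block errors. The bound \eqref{eq:soft_local} controls
every block if we choose $\Lambda_b=\pi_aI$, but then $\lambda$ can be too
large by a factor of $L+1$. We therefore start with smaller weights and let
them grow in the directions in which the error is large:
\begin{equation}\label{eq:update}
  \Lambda_b^{(1)}:=\frac{\pi_a}{2(L+1)}I,\qquad
  \Lambda_b^{(i+1)}:=\exp\bigl(\log\Lambda_b^{(i)}
                      +\log(\Phi_b^{(i)}/2)\bigr).
\end{equation}
The superscript $(i)$ marks the quantities of Lemma~\ref{le:soft} for the
weights $\Lambda_b^{(i)}$. The logarithm of $\Phi_b^{(i)}$ exists because
$\Gamma_a^{(i)}\succ0$ and $A_b$ has full column rank.
After $T$ sweeps with the same thresholds $\tau=(\tau_t)$, we return
\begin{equation}\label{eq:output}
  \Gamma_t[\tau]:=2\harm_i\bigl(\Gamma_t^{(i)}\bigr).
\end{equation}

We need two classical facts \cite[Chapters~V and~IX]{Bh97}.
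The logarithm is operator monotone, i.e., $0\prec A\preceq B$ implies
$\log A\preceq\log B$. The Golden--Thompson inequality states that
$\tr\exp(A+B)\leq\tr(\exp A\,\exp B)$ for symmetric $A$ and $B$.

\begin{lemma}[Reweighting]\label{le:reweight}
The family $\Gamma[\tau]$ is a majorant and can be computed in $\Ord(Tnk^2)$
operations. It satisfies
\begin{equation}\label{eq:rw_error}
  A_b^*\Gamma_a[\tau]A_b\preceq4\mu I\qquad\text{for all } b\in\Bl.
\end{equation}
With $x_+:=\max\{x,0\}$, every level $\ell$ satisfies
\begin{equation}\label{eq:rw_rank}
  \sum_{\level(t)=\ell}\tau_t\bigl(\nu(\Gamma_t[\tau])-q_t\bigr)_+
  \leq6\Csp\,\beta(\tau),\qquad
  \beta(\tau):=\sum_{t\in\ctI}\tau_t\max\{q_t,\kappa\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from Lemmas~\ref{le:mean} and~\ref{le:soft}.
The matrix functions in \eqref{eq:update} are evaluated by eigenvalue
decompositions, which are covered by \eqref{eq:work}.

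\emph{Errors.}
By \eqref{eq:soft_local} we have
$\Phi_b^{(T)}\preceq\pi_a(\Lambda_b^{(T)})^{-1}$.
Taking logarithms gives $\log\Lambda_b^{(T+1)}\preceq\log(\pi_a/2)I$.
The updates \eqref{eq:update} telescope to
\begin{equation*}
  \sum_{i=1}^T\log(\Phi_b^{(i)}/2)
  =\log\Lambda_b^{(T+1)}-\log\Lambda_b^{(1)}\preceq\log(L+1)\,I.
\end{equation*}
Let $x$ be a unit vector. Expanding it in the eigenvectors of each
$\Phi_b^{(i)}$ and applying Jensen's inequality, we find
\begin{equation*}
  \frac1T\sum_{i=1}^Tx^*(\Phi_b^{(i)})^{-1}x
  \geq\exp\Bigl(-\frac1T\sum_{i=1}^Tx^*(\log\Phi_b^{(i)})x\Bigr)
  \geq\frac1{2\mu}.
\end{equation*}
This means $\harm_i(\Phi_b^{(i)})\preceq2\mu I$.
Lemma~\ref{le:mean} gives
$A_b^*\harm_i(\Gamma_a^{(i)})A_b\preceq\harm_i(\Phi_b^{(i)})$,
and \eqref{eq:rw_error} follows.

\emph{Weights.}
Let $\beta:=\beta(\tau)$. Every $\tau_t$ appears in at most $L+1$ of the
sums $\pi_a$, so (A2) gives
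\begin{equation*}
  \lambda^{(1)}\leq\frac{\Csp\kappa}{2(L+1)}\sum_{a\in\ctI}\pi_a
  \leq\Csp\beta.
\end{equation*}
The Golden--Thompson inequality and \eqref{eq:soft_total} yield
$\lambda^{(i+1)}\leq\varphi^{(i)}/2\leq(\lambda^{(i)}+\beta)/2$.
Since $\Csp\geq1$, induction shows
\begin{equation}\label{eq:weights}
  \lambda^{(i)}\leq\Csp\beta,\qquad\varphi^{(i)}\leq2\Csp\beta
  \qquad\text{for } i=1,\ldots,T.
\end{equation}

\emph{Ranks.}
Fix $t$, and let $\mathcal V$ be the span of the eigenvectors of
$\Gamma_t[\tau]$ with eigenvalues at most one.
For $x\in\mathcal V$, \eqref{eq:output} and \eqref{eq:soft_inverse} imply
\begin{equation*}
  2\|x\|_2^2\leq\frac1T\sum_{i=1}^Tx^*(\Gamma_t^{(i)})^{-1}x
  \leq\|x\|_2^2+\frac1{T\tau_t}\sum_{i=1}^T\|(H_t^{(i)})^*U_tx\|_2^2.
\end{equation*}
Every unit vector $y\in U_t\mathcal V$ therefore satisfies
$\tau_t\leq\frac1T\sum_i\|(H_t^{(i)})^*y\|_2^2$.
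The intersection of $U_t\mathcal V$ with the kernel of $P_t$ has dimension at
least $(\nu(\Gamma_t[\tau])-q_t)_+$. Summing over an orthonormal basis of
this intersection gives
\begin{equation*}
  \tau_t\bigl(\nu(\Gamma_t[\tau])-q_t\bigr)_+
  \leq\frac1T\sum_{i=1}^T\|(I-P_t)H_t^{(i)}\|_F^2.
\end{equation*}
We sum over one level and apply \eqref{eq:soft_tail} and
\eqref{eq:weights} to obtain \eqref{eq:rw_rank}.
\end{proof}

All sweeps are compared with the same projection $P_t$.
This is why the rank $q_t$ is paid only once and the right-hand side of
\eqref{eq:rw_rank} does not grow with $T$.

\subsection{Storage}

The estimate \eqref{eq:rw_rank} is linear in the ranks, while the sizes of
transfer and coupling matrices are quadratic. We therefore run the iteration
twice and use the ranks of the first run in the thresholds of the second:
\begin{equation}\label{eq:thresholds}
\begin{aligned}
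  \tau_t&:=n_t^{2/3}\min\{1,n_t/\kappa\},&
  \nu_t&:=\nu(\Gamma_t[\tau]),\\
  \tau'_t&:=n_t^{1/3}\min\{1,n_t/\kappa\}\,(\nu_t+1),\qquad&
  \nu'_t&:=\nu(\Gamma_t[\tau']).
\end{aligned}
\end{equation}
The powers of $n_t$ make the sums over the levels geometric for every value
of the unknown rank $q$. The final ranks will be
\begin{equation*}
  k_t:=\nu\bigl(\Gamma_t[\tau]+\Gamma_t[\tau']\bigr).
\end{equation*}

\begin{lemma}[Storage]\label{le:storage}
We have
\begin{equation*}
  \sum_{t\in\ctI}k_t^2\lesssim nq,\qquad
  \sum_{\level(t)=L}|\hat t|\,k_t\lesssim nq.
\end{equation*}
\end{lemma}

\begin{proof}
Let $z:=\max\{q,m\}$. We call a level $\ell$ \emph{small} if $n_\ell<z$ and
\emph{large} otherwise. Small levels exist only if $z=q$.
On large levels, $n_\ell\geq q\geq\kappa$, so the minima in
\eqref{eq:thresholds} equal one. On all levels we have
$k_t\leq\nu_t\leq K_t\leq n_t$ and, by \eqref{eq:comparison},
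\begin{equation*}
  \min\{1,n_t/\kappa\}\max\{q_t,\kappa\}\leq\min\{q,n_t\}.
\end{equation*}
Together with (A1), summing geometric series gives
\begin{equation*}
  \beta(\tau)\lesssim\sum_{\ell\text{ small}}n\,n_\ell^{2/3}
    +\sum_{\ell\text{ large}}nq\,n_\ell^{-1/3}\lesssim nq\,z^{-1/3}.
\end{equation*}
For a large level $\ell$, \eqref{eq:rw_rank} now implies
\begin{equation}\label{eq:first_run}
  \sum_{\level(t)=\ell}(\nu_t+1)
  \lesssim\frac{nq}{n_\ell}+\frac{\beta(\tau)}{n_\ell^{2/3}}
  \lesssim nq\,z^{-1/3}n_\ell^{-2/3}.
\end{equation}
Using this estimate on large levels and $\nu_t+1\leq2n_t$ on small ones,
we obtain
\begin{equation*}
  \beta(\tau')\lesssim\sum_{\ell\text{ small}}n\,n_\ell^{4/3}
    +\sum_{\ell\text{ large}}nq^2z^{-1/3}n_\ell^{-1/3}
  \lesssim nq^2z^{-2/3}.
\end{equation*}
By \eqref{eq:sum} we have
$k_t^2\leq\nu_t\nu'_t\leq q\nu_t+(\nu_t+1)(\nu'_t-q_t)_+$.
On a large level, \eqref{eq:first_run} and \eqref{eq:rw_rank} for $\tau'$
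therefore give
\begin{equation*}
  \sum_{\level(t)=\ell}k_t^2
  \lesssim nq^2z^{-1/3}n_\ell^{-2/3}+nq^2z^{-2/3}n_\ell^{-1/3}.
\end{equation*}
The sum over all large levels is $\lesssim nq^2/z\leq nq$.
A small level contributes $\lesssim n\,n_\ell$, so all small levels together
contribute $\lesssim nq$. This proves the first estimate.

If $m\leq q$, the second estimate follows from $k_t\leq m$ for leaves.
Otherwise $z=m=n_L$, and \eqref{eq:first_run} for $\ell=L$ bounds the sum by
a constant times $m\cdot nq/m=nq$.
\end{proof}

\subsection{Error control}

The complete algorithm consists of five steps.
\begin{enumerate}
  \item Compute the exact product by Lemma~\ref{le:product} and the
    matrices $A_b$ by \eqref{eq:Ab}.
  \item Compute $\Gamma[\tau]$ and then $\Gamma[\tau']$ for the thresholds
    \eqref{eq:thresholds}. Each takes $T$ sweeps \eqref{eq:down},
    \eqref{eq:up}, \eqref{eq:update} and the mean \eqref{eq:output}.
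  \item Apply Lemma~\ref{le:round} to $\Gamma[\tau]+\Gamma[\tau']$ to obtain
    the row basis $Q$ and the matrices $R_t$.
  \item Repeat the construction for $Z^*$, with $U'$ in place of $U$, to
    obtain the column basis $Q'$ and the matrices $R'_r$.
  \item Return the $\Hq$-matrix $\widetilde Z$ with the bases $Q$ and $Q'$,
    the coupling matrices $R_tS_b(R'_r)^*$ for $b=(t,r)$, and the nearfield
    of $Z$.
\end{enumerate}
None of these steps uses $q$ or $Z^\circ$.

\begin{theorem}[Accuracy, work and storage]\label{th:main}
Assume (A1)--(A4) and the arithmetic model of Section~\ref{se:h2}.
Let $\epsilon\in(0,1)$ and $T\in\bbbn$.
The algorithm takes $\Ord(Tnk^2)$ operations and returns an $\Hq$-matrix
$\widetilde Z$ for $\ctIK$, with isometric bases of rank $\Ord(k)$, such that
\begin{equation*}
  \|(XY-\widetilde Z)|_{\hat b}\|_2\leq\epsilon\,\|(XY)|_{\hat b}\|_2
  \qquad\text{for all leaves $b$ of }\ctIK.
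\end{equation*}
The nearfield of $\widetilde Z$ is exact and has $\Ord(nm)$ entries.
The farfield storage is
\begin{equation*}
  \Ord\bigl(n\,\kopt(\delta)\bigr)\qquad\text{with}\qquad
  \delta=\frac{\epsilon}{\sqrt{18\,(L+1)^{1/T}}}.
\end{equation*}
In particular, $T=\lceil\log_2(L+2)\rceil$ leads to $\Ord(nk^2\log\log n)$
operations and farfield storage $\Ord(n\,\kopt(\epsilon/6))$.
The hidden constants depend only on $\sigma$, $\varrho$, $\Cbal$, $\Csp$
and $h$.
\end{theorem}

\begin{proof}
The operation count follows from Lemmas~\ref{le:product}, \ref{le:round}
and~\ref{le:reweight} and from \eqref{eq:work}.
The ranks satisfy $k_t\leq K_t\lesssim k$.

Inadmissible leaves and vanishing blocks are reproduced exactly.
Let $b=(t,r)\in\Bl$, $\Pi:=Q_tQ_t^*$ and $\Pi':=Q'_r(Q'_r)^*$, so that
$\widetilde Z|_{\hat b}=\Pi Z|_{\hat b}\Pi'$.
Lemma~\ref{le:round} and \eqref{eq:rw_error} give
\begin{equation*}
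  \|(I-\Pi)U_tA_b\|_2^2
  \leq\|A_b^*(\Gamma_t[\tau]+\Gamma_t[\tau'])A_b\|_2\leq8\mu.
\end{equation*}
With \eqref{eq:condense}, $\mu\geq1$ and \eqref{eq:parameters} we find
\begin{equation*}
  \|(I-\Pi)Z|_{\hat b}\|_2^2\leq9\mu\delta^2\|Z|_{\hat b}\|_2^2
  =\frac{\epsilon^2}{2}\|Z|_{\hat b}\|_2^2.
\end{equation*}
The same bound holds for $\|Z|_{\hat b}(I-\Pi')\|_2^2$. The two terms of
\begin{equation*}
  (Z-\widetilde Z)|_{\hat b}=(I-\Pi)Z|_{\hat b}+\Pi Z|_{\hat b}(I-\Pi')
\end{equation*}
have orthogonal ranges, so the squared norm of their sum is at most
$\epsilon^2\|Z|_{\hat b}\|_2^2$.

A transfer or coupling matrix between bases with $i$ and $j$ columns has at
most $(i^2+j^2)/2$ entries, and each basis matrix is connected to at most
$\sigma+1+\Csp$ of these matrices. Lemma~\ref{le:storage}, applied to the
row and the column basis, thus bounds the farfield storage by $\Ord(nq)$.

For $T=\lceil\log_2(L+2)\rceil=\Ord(\log\log n)$ we have $\mu\leq2$, hence
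$\delta\geq\epsilon/6$ and $\kopt(\delta)\leq\kopt(\epsilon/6)$.
\end{proof}

\begin{remark}[Linear complexity]
For fixed $\gamma>0$, the choice $T=\lceil1/(2\gamma)\rceil$ gives
$\Ord(nk^2)$ operations, with a constant depending on $\gamma$, and
$\delta\geq\epsilon/(5(L+1)^\gamma)$.
If the ranks grow only polylogarithmically, even $T=1$ can suffice.
Suppose that $\kopt(\xi)\leq C(1+\log(1/\xi))^\alpha$ for all $\xi\in(0,1)$
and that $\epsilon\leq1/(L+1)$. Then $T=1$ gives
$\delta\geq\epsilon^{3/2}/5$, and the farfield storage is
$\Ord(n(1+\log(1/\epsilon))^\alpha)$ with a constant that also depends on
$C$ and $\alpha$.
\end{remark}

\section{A model problem}

We conclude by showing that weights fixed in advance, as in \cite{B24},
do not provide the storage bound of Theorem~\ref{th:main}.
For binary trees, the error control of \cite[Section~5.3]{B24} chooses a
parameter $\theta<1/2$, and its local truncation errors add up to the bound
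\begin{equation}\label{eq:old_rule}
  \|(I-V_sV_s^*)Z|_{\hat s\times\hat r}\|_2
  \leq\epsilon\,\theta^{(\level(s)-\level(t))/2}\|Z|_{\hat t\times\hat r}\|_2
\end{equation}
for the new isometric row basis $V$, all admissible leaves $(t,r)$ and all
$s\in\desc(t)$. In our example all admissible blocks have rank at most one,
so the coarsening that precedes this step leaves $Z$ unchanged.
We keep $\theta$ fixed and allow constants to depend on it.

Let $n=2^L$ with $L$ large, and bisect the index set into intervals down to
single indices. In all three block trees, two intervals are admissible if
they are neither equal nor adjacent. Then (A1)--(A3) hold with $m=1$, and
every cluster on a level $\ell\geq2$ is the row cluster of an admissible leaf.

Let $k$ be the power of two with $L<k\leq2L$, let $\ell_0:=L-\log_2k$, and let
$e_0,\ldots,e_{k-1}$ be the canonical unit vectors of $\bbbr^k$.
Take any $T$, and $\delta$ from \eqref{eq:parameters}.
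For an admissible leaf $(t,r)$ on a level $\ell\in\{2,\ldots,\ell_0\}$, let
every column of $X|_{\hat t\times\hat r}$ consist of $2^{\ell_0-\ell}$ stacked
copies of $e_0+\delta e_\ell$. All other entries of $X$ vanish, and $Y:=I$.
Assumption (A4) holds: for the rows of $X$ we use stacked $k\times k$
identities up to level $\ell_0$ and identities on the finer levels, and for
the columns we use constant vectors.

Replacing $e_0+\delta e_\ell$ by $e_0$ gives an $\Hq$-matrix of rank one with
block-relative error $\delta$. Hence $\kopt(\delta)=1$, and the result of the
new algorithm needs $\Ord(n)$ units of storage in total.

Now let $V$ satisfy \eqref{eq:old_rule}, and let $s$ be a cluster on level
$\ell_0$. Applying \eqref{eq:old_rule} to its ancestor on level $\ell$ gives
\begin{equation*}
  \|(I-V_sV_s^*)(e_0+\delta e_\ell)\|_2^2
  \leq2\epsilon^2(2\theta)^{\ell_0-\ell}
  \qquad\text{for } \ell=2,\ldots,\ell_0.
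\end{equation*}
Since $\epsilon^2/\delta^2\leq18(L+1)$, the right-hand side is at most
$\delta^2/4$ for $p=L-\Ord(\log L)$ of these levels.
The corresponding vectors $e_0+\delta e_\ell$ form a matrix whose $p$ singular
values are all at least $\delta$. If $V_s$ has $j$ columns, the Eckart--Young
theorem yields $(p-j)\delta^2\leq p\delta^2/4$, i.e., $j\geq3p/4$.
The transfer matrices of the children of $s$ form an isometric matrix with
$j$ columns and so have at least $j^2$ entries. There are $n/k$ such
clusters $s$, and the basis $V$ needs $\Omega(n\log n)$ units of storage.

Thus adapting the weights to the matrix can save an unbounded factor in
storage, even with $T=1$, i.e., in linear complexity.
Theorem~\ref{th:main} bounds the total storage in terms of the largest rank of
the comparison matrix; it does not claim that each individual rank is close to
optimal. We leave open whether a constant in place of $\epsilon/\delta$ can be
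reached in $\Ord(nk^2)$ operations. The algorithm has not been implemented,
and its behaviour in floating-point arithmetic remains to be analyzed.

\begin{thebibliography}{99}

\bibitem{A25}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco, and
D.~Persson.
Quasi-optimal hierarchically semi-separable matrix approximation.
arXiv:2505.16937, 2025.

\bibitem{AD69}
W.~N. Anderson and R.~J. Duffin.
Series and parallel addition of matrices.
\emph{J. Math. Anal. Appl.}, 26:576--594, 1969.

\bibitem{BDG96}
C.~L. Beck, J.~Doyle, and K.~Glover.
Model reduction of multidimensional and uncertain systems.
\emph{IEEE Trans. Automat. Control}, 41:1466--1477, 1996.

\bibitem{Bh97}
R.~Bhatia.
\emph{Matrix Analysis}. Springer, 1997.

\bibitem{B06}
S.~B\"orm.
$\Hq$-matrix arithmetics in linear complexity.
\emph{Computing}, 77:1--28, 2006.

\bibitem{B10}
S.~B\"orm.
\emph{Efficient Numerical Methods for Non-local Operators: $\Hq$-Matrix
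Compression, Algorithms and Analysis}. EMS, 2010.

\bibitem{B23}
S.~B\"orm.
Adaptive fast multiplication of $\Hq$-matrices.
arXiv:2309.09061, 2023, revised 2024.

\bibitem{B24}
S.~B\"orm.
Adaptive multiplication of $\Hq$-matrices with block-relative error control.
arXiv:2403.01566, 2024.

\bibitem{BH02}
S.~B\"orm and W.~Hackbusch.
Data-sparse approximation by adaptive $\Hq$-matrices.
\emph{Computing}, 69:1--35, 2002.

\bibitem{BR14}
S.~B\"orm and K.~Reimer.
Efficient arithmetic operations for rank-structured matrices based on
hierarchical low-rank updates.
arXiv:1402.5056, 2014.

\bibitem{CDD01}
A.~Cohen, W.~Dahmen, and R.~DeVore.
Adaptive wavelet methods for elliptic operator equations: convergence rates.
\emph{Math. Comp.}, 70:27--75, 2001.

\bibitem{CCLY19}
M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang.
A near-optimal algorithm for approximating the John ellipsoid.
arXiv:1905.11580, 2019.

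\bibitem{DV98}
P.~Dewilde and A.-J. van der Veen.
\emph{Time-Varying Systems and Computations}. Kluwer, 1998.

\bibitem{DHM18}
J.~D\"olz, H.~Harbrecht, and M.~D. Multerer.
On the best approximation of the hierarchical matrix product.
arXiv:1805.08998, 2018.

\bibitem{GH03}
L.~Grasedyck and W.~Hackbusch.
Construction and arithmetics of $\mathcal{H}$-matrices.
\emph{Computing}, 70:295--334, 2003.

\bibitem{GR87}
L.~Greengard and V.~Rokhlin.
A fast algorithm for particle simulations.
\emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{H99}
W.~Hackbusch.
A sparse matrix arithmetic based on $\mathcal{H}$-matrices. Part~I.
\emph{Computing}, 62:89--108, 1999.

\bibitem{HKS00}
W.~Hackbusch, B.~N. Khoromskij, and S.~A. Sauter.
On $\Hq$-matrices.
In \emph{Lectures on Applied Mathematics}, pages 9--29. Springer, 2000.

\bibitem{MJ19}
M.~Ma and D.~Jiao.
Accuracy controlled structure-preserving $\Hq$-matrix-matrix product in
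linear complexity with change of cluster bases.
arXiv:1908.05218, 2019.

\bibitem{TRW05}
K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth.
Matrix exponentiated gradient updates for on-line learning and Bregman
projection.
\emph{J. Mach. Learn. Res.}, 6:995--1018, 2005.

\bibitem{Y26}
A.~Yesypenko.
Quasi-optimal randomized recovery of $\Hq$ matrices.
arXiv:2610.04574, 2026.

\end{thebibliography}

\end{document}
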